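# How to disappear completely: what a context can hide from a radio head

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radio head is an oscillator on a sphere that attends to its context by synchronizing with it. Its closed-form theory neglects interference between tokens, which repeated words produce in heads of any width. We ask whether interference can hide a context from the noiseless receiver. At one setting of the dial it can: a palindrome of even length, with the dial at its centre, locks at no coupling. For positive gains and a linearly independent vocabulary, this is the only such case. Across the dial it cannot. For arbitrary contents, widths and couplings, the signal integrated over the dial is at least $\pi/2$ times the power of the context, with equality for parallel contents. It is at most the power times a squared logarithm of the context length. The dials that lock cover at least Adler's range for a single token of the same power, with equality only for a single token. Interference therefore removes less than half of the integrated signal that the closed form predicts, and one half is the best constant.

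---

A car radio can lose a station at a red light and recover it a metre further on, because two copies of the wave cancelled at the antenna. For a linear receiver such losses obey a sum rule: the power it absorbs, integrated over its tuning, is fixed by the power that reaches it. A receiver that synchronizes is nonlinear, and nothing obvious gives it the same protection.

Arola-Fernández, Khadraoui and Arenas have built attention from such a receiver [1]. Tokens broadcast their contents at frequencies set by their ages, and a Lohe oscillator [2] listens at the frequency of its dial. After averaging out the beats between tokens, they find a threshold and weights that depend only on gains and detunings. This is exact for orthogonal contents. But in a first layer without positional code, two occurrences of a word have overlap one, however wide the head. What survives of the theory when the beats cannot be neglected?

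On the circle the tools are classical. One tone gives Adler's locking range [3]. Many tones give a periodic Zakharov–Shabat operator, whose trace formulas tie the Lyapunov exponent and the spectral gaps to the power of the drive [4]. There are matrix versions for Dirac systems with two groups of channels [5], and Plancherel identities for unitary nonlinear Fourier transforms [6]. Optimal entrainment asks which weak drive has the widest locking range [7]. On higher spheres the dynamics is known to reduce to a Lorentz transformation [8,9], but its linear problem is no longer of the self-adjoint Dirac type. We know of no sum rule for it.

Here we prove one, with a sharp lower constant that does not depend on the dimension, by writing the receiver as a system of fermions. We then show that a pure tone has the smallest total locking range among all contexts of its power. Finally, for independent vocabularies, we identify the contexts that vanish at a fixed dial. Complete proofs are in the Supplemental Material (SM).

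*Model.*—We follow Ref. [1], without phase noise. States lie in $\mathbb C^m$, with $\langle a|b\rangle=a^\dagger b$ and $\langle a,b\rangle=\mathrm{Re}\langle a|b\rangle$. The token of age $j=0,\dots,N-1$ has a unit content $v_j$ and a gain $G_j\ge0$, and we write $a_j=G_jv_j$. The receiver is a unit vector that obeys

$$\dot z=-i\alpha z+K(h-rz),\qquad r=\langle h,z\rangle,\qquad h(\tau)=\sum_ja_je^{-ij\varepsilon\tau},\tag{1}$$

with coupling $K>0$, ageing rate $\varepsilon>0$ and dial $\alpha\in\mathbb R$. The detunings are $\Delta_j=\alpha-j\varepsilon$, the field has period $T=2\pi/\varepsilon$, and a bar denotes a time average. The *power* of the context is

$$P=K^2\,\overline{|h|^2}=K^2\sum_jG_j^2,$$

which we assume positive. The closed form of Ref. [1] predicts $Kr=\mu_0(\alpha)$, the positive root of

$$\sum_j\frac{K^2G_j^2}{\mu_0^2+\Delta_j^2}=1,\tag{2}$$

or zero when there is none. We keep the context fixed and turn the dial.

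*Solution.*—Put $z=y/s$, where

$$\dot y=-i\alpha y+Khs,\qquad \dot s=K\langle h,y\rangle .\tag{3}$$

This is the known reduction [8,9]. It conserves $s^2-|y|^2$, its solutions on the cone $s=|y|>0$ give those of Eq. (1), and along them $d\ln s/d\tau=Kr$. The propagator $M$ over one period is a Lorentz transformation. We define the *signal* through its spectral radius,

$$\mu(\alpha)=T^{-1}\ln\operatorname{spr}M .$$

If $\mu>0$, then $M$ is conjugate to a boost combined with a rotation about its axis. Every start on the sphere but one converges to the same periodic state, on which $K\bar r=\mu$, and the receiver is *locked*. If $\mu=0$, the powers of $M^{\pm1}$ grow at most polynomially, so $\bar r=0$ from every start and the receiver is *silent*. In both cases the solution of Eq. (3) that starts at $(y,s)=(0,1)$ has $\tau^{-1}\ln s\to\mu$, and

$$\mu\le K\overline{|h|}\le\sqrt P.\tag{4}$$

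A single token gives Adler's semicircle, $\mu=\sqrt{P-\Delta^2}$ for $|\Delta|<\sqrt P$. Its area is $\pi P/2$ and its base is $2\sqrt P$. No context has less of either.

*The sum rule.*—Interference can move signal along the dial, but the total stays close to the power.

**Theorem 1.** *There is an absolute constant $C$ such that, for all contents, gains, $m$, $N$, $K$ and $\varepsilon$,*

$$\frac\pi2P\;\le\;\int_{\mathbb R}\mu(\alpha)\,d\alpha\;\le\;C\,P\ln^2(2N).\tag{5}$$

*The lower bound is an equality whenever the contents are complex multiples of one vector.*

The equality is the classical trace formula [4]. For general contents, we let the dial be the energy of $m$ fermionic modes and let the field create and destroy particles. The amplitude to remain in the vacuum is analytic in the dial. At a large imaginary dial it measures the whole power, because the vacuum couples to every mode. At a real dial it is at most $\sqrt s$, because a Lorentz transformation has only one expanding direction. Poisson's inequality compares the two [SM, Sec. S1].

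Subharmonicity as a source of lower bounds is Herman's idea [10], and matrix elements in fundamental representations are standard in soliton theory [11]. The choice of the fermionic vacuum is what removes the dimension from the constant. The upper bound uses a dyadic decomposition of time [SM, Sec. S4].

Theorem 1 limits how far the closed form can overestimate the signal.

**Corollary.** *Every context satisfies $\int\mu\,d\alpha>\frac12\int\mu_0\,d\alpha$. The constant $\frac12$ cannot be increased, at any width.*

The area under $\mu_0$ is always below $\pi P$. It approaches that value for a long run of one word in a slow head, whose true area is exactly $\pi P/2$ [SM, Sec. S3].

*The locking range.*—A large area could still be packed into a few narrow peaks. Let $\mathcal L=\{\alpha:\mu(\alpha)>0\}$ be the set of dials that lock, and let $\ell$ be its total length.

**Theorem 2.** *Every context satisfies $\int\mu\,d\alpha\le\pi\ell^2/8$, and therefore*

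$$\ell\;\ge\;2K\Big(\sum_jG_j^2\Big)^{1/2}.\tag{6}$$

*Equality holds in Eq. (6) if and only if exactly one gain is nonzero.*

The first inequality says that the graph of $\mu$ encloses no more area than a semicircle of the same total base. Its proof compares the Lorentz exponent, continued to complex dials, with an explicit harmonic function [SM, Sec. S2]. Equation (6) thus joins two different continuations of the same signal: the fermionic one bounds it from below and the Lorentz one from above. It holds at every coupling, including those at which the resonances of the tokens have merged.

*Disappearance.*—Neither theorem protects a given dial. Call $\alpha_c=(N-1)\varepsilon/2$ the centre of the context, and call the context a palindrome if $a_j=a_{N-1-j}$ for all $j$.

**Theorem 3.** *Suppose that all gains are positive and that the distinct vectors among the $a_j$ are linearly independent over $\mathbb C$. Fix $\alpha$ and $\varepsilon$.*

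1. *If $N$ is even, the context is a palindrome and $\alpha=\alpha_c$, then $\mu=0$ for every $K$.*
2. *If $N$ is odd, all $a_j$ are equal and $\alpha=\alpha_c$, then $\mu=KG_0$ for every $K$.*
3. *In every other case $\mu/K\to\overline{|h|}>0$ as $K\to\infty$.*

*Hence the receiver is silent at all couplings exactly in case 1.*

The hypotheses describe a first layer with a positive floor on the gains, reading words with independent contents. Case 1 needs neither hypothesis. There the field runs for half a period and then reverses, and the receiver retraces its steps. The closed form, in contrast, predicts locking above a finite threshold at every width.

Case 3 shows that strong coupling measures the mean amplitude of the field, where the closed form gives its root mean square. For $N$ copies of one word these are asymptotically $(4/\pi^2)G_0\ln N$ and $G_0\sqrt N$.

Equation (3) develops the curve $\int e^{i\alpha\tau}h\,d\tau$ into hyperbolic space. Hambly and Lyons used this construction to detect paths that retrace themselves [12], and Schell has recently used it to recover the reduced length of any path of bounded variation [13]. We need a periodic version, which we prove directly. Lüroth's theorem then identifies the contexts whose curves retrace themselves [SM, Sec. S5].

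*Discussion.*—A physical radio head can fall silent for two reasons. Its gains may be small, as Ref. [1] describes, or its tokens may cancel. Cancellation can be perfect at one dial, yet no arrangement of contents lowers the area or the locking range below those of a pure tone with the same power. These laws concern the oscillator itself, since the digital layer computes Eq. (2) by definition. They also count every real dial, including those beyond the ages in the context.

We do not know whether the logarithm in Eq. (5) is necessary, nor whether parallel contents are the only ones that attain the lower bound. Phase noise lies outside the present analysis.

---

# Supplemental Material

Section S1 proves the lower bound of Theorem 1, Sec. S2 proves Theorem 2, and Sec. S3 proves the Corollary. Section S4 gives the upper bound of Theorem 1, and Sec. S5 proves Theorem 3. In Secs. S1–S4 we absorb $K$ into the $a_j$, and we write $P_j=|a_j|^2$ and $B=\max_\tau|h|$.

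## S1. The floor of the sum rule

### A. Fermions

On the exterior algebra of $\mathbb C^m$, let $|0\rangle$ be the vacuum and $\hat n$ the particle number. Let $c^\dagger(a)$ be exterior multiplication by $a$, with adjoint $c(a)$. The Hermitian operators $\gamma(a)=c^\dagger(a)+c(a)$ satisfy

$$\gamma(a)\gamma(b)+\gamma(b)\gamma(a)=2\langle a,b\rangle,\qquad i[\hat n,\gamma(a)]=\gamma(ia),\qquad\|\gamma(a)\|=|a| .$$

For complex $\alpha$, solve

$$\dot\psi=\big[-i\alpha\hat n+\tfrac12\gamma(h)\big]\psi,\qquad\psi(0)=|0\rangle .\tag{S1}$$

The vacuum amplitude $A_\tau(\alpha)=\langle0|\psi(\tau)\rangle$ is entire in $\alpha$.

For real $\alpha$, define $s=\|\psi\|^2$, and define $y$ by $\langle a,y\rangle=\psi^\dagger\gamma(a)\psi$ for all $a$. The relations above give

$$\dot s=\langle h,y\rangle,\qquad\frac d{d\tau}\langle a,y\rangle=\alpha\langle ia,y\rangle+\langle a,h\rangle s .$$

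This is Eq. (3) with start $(0,1)$. Hence, for real $\alpha$,

$$|A_\tau|^2\le s,\qquad0\le\tau^{-1}\ln s\le B,\qquad\tau^{-1}\ln s\to\mu(\alpha).$$

For $\mathrm{Im}\,\alpha\le0$ the Hermitian part of the generator in Eq. (S1) is at most $B/2$, so $|A_\tau|\le e^{B\tau/2}$. The logarithm of the modulus of a bounded analytic function lies below the Poisson integral of its boundary values. For real $\alpha_0$ and $\eta>0$, therefore,

$$\ln|A_\tau(\alpha_0-i\eta)|\le\frac1{2\pi}\int_{\mathbb R}\frac{\eta\,\ln s(\tau;\alpha)}{\eta^2+(\alpha-\alpha_0)^2}\,d\alpha .\tag{S2}$$

### B. A large imaginary dial

Take $\alpha=\alpha_0-i\eta$ with $\eta\ge2B$. While $A\ne0$, write $\psi=A(|0\rangle+u)$ with $u\perp|0\rangle$, and let $\Pi$ project out the vacuum. Regarding $h$ as a one-particle state, we have

$$\dot A=\tfrac12\langle h|u\rangle A,\qquad\dot u=-i\alpha\hat nu+\tfrac12h+\tfrac12\Pi\gamma(h)u-\tfrac12\langle h|u\rangle u .$$

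Since $\hat n\ge1$ off the vacuum,

$$\frac d{d\tau}\|u\|\le-\eta\|u\|+\frac B2\big(1+\|u\|+\|u\|^2\big).$$

The right side is negative at $\|u\|=B/\eta\le\frac12$. Thus $\|u\|\le B/\eta$ at all times, and $A$ never vanishes.

The one-particle part of $u$ obeys $\dot u_1=-i\alpha u_1+\frac12h$ up to a term of norm at most $B^2/\eta$. Consequently

$$u_1=\frac12\sum_j\frac{a_je^{-ij\varepsilon\tau}}{\eta+i(\alpha_0-j\varepsilon)},$$

up to a decaying transient and an error of norm at most $B^2/\eta^2$. We insert this in the equation for $A$ and average in time. Every limit point of $\tau^{-1}\ln|A_\tau|$ lies within $B^3/2\eta^2$ of

$$\frac14\sum_j\frac{P_j\,\eta}{\eta^2+(\alpha_0-j\varepsilon)^2}.$$

Divide Eq. (S2) by $\tau$, let $\tau\to\infty$ by dominated convergence, and multiply by $2\pi\eta$. The result is a sum rule in a finite window,

$$\int_{\mathbb R}\frac{\eta^2\,\mu(\alpha)\,d\alpha}{\eta^2+(\alpha-\alpha_0)^2}\;\ge\;\frac\pi2\sum_j\frac{\eta^2P_j}{\eta^2+(\alpha_0-j\varepsilon)^2}-\frac{\pi B^3}\eta .\tag{S3}$$

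Monotone convergence as $\eta\to\infty$ gives $\int\mu\ge\pi P/2$.

### C. Parallel contents

If $h$ is always a multiple of a unit vector $v$, then $\psi=A|0\rangle+A'v$. For $\mathrm{Im}\,\alpha=-\eta\le0$, Eq. (S1) gives

$$\frac d{d\tau}\big(|A|^2-|A'|^2\big)=2\eta|A'|^2\ge0 .$$

So $1\le|A_\tau|\le e^{B\tau/2}$, and $\ln|A_\tau|$ is bounded and harmonic in the lower half-plane. It equals its Poisson integral, and $2|A_\tau|^2=s+1$ on the real axis. The estimate of Sec. S1B is two-sided, so Eq. (S3) also holds in reverse, with $+\pi B^3/\eta$. Hence $\int\mu=\pi P/2$.

## S2. The locking range

### A. A harmonic majorant

The set $\mathcal L$ is open, and it is nonempty by Sec. S1. If $\ell=\infty$ there is nothing to prove, so assume $\ell<\infty$ and put $E=\mathbb R\setminus\mathcal L$.

Write Eq. (3) as a real system of size $2m+1$ and continue its coefficients to complex $\alpha$. The function $\lambda(\alpha)=T^{-1}\ln\operatorname{spr}M(\alpha)$ is continuous and equals $\mu$ on the real axis. The Hermitian part of the generator gives

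$$\lambda(\alpha)\le|\mathrm{Im}\,\alpha|+B .$$

We use two standard facts [14].

- *Vesentini's theorem.* The logarithm of the spectral radius of an analytic matrix function is subharmonic.
- *Extended maximum principle.* Let a subharmonic function be bounded above on a domain with nonpolar boundary. If its upper limits are at most zero at all finite boundary points, then it is at most zero.

For $\mathrm{Im}\,\alpha>0$, define

$$\Phi(\alpha)=\frac12\int_{\mathcal L}\frac{dx}{\alpha-x},\qquad U=\mathrm{Im}\,\frac{\ell}{2\sinh\Phi}.$$

The function $\Phi$ is the one behind Pommerenke's formula for the analytic capacity of a linear set [15]. It satisfies $-\pi/2<\mathrm{Im}\,\Phi<0$ and $\Phi(i\eta)\sim\ell/2i\eta$. So $U$ is positive and harmonic, with $U(i\eta)\sim\eta$. The Herglotz representation then gives $U\ge\mathrm{Im}\,\alpha$.

The function $\Phi$ continues analytically across $\mathcal L$, where it equals $\phi-i\pi/2$ with $\phi$ real. There $\ell/(2\sinh\Phi)=i\ell/(2\cosh\phi)$ is purely imaginary. By reflection, $U$ extends evenly to a positive harmonic function on $\mathbb C\setminus E$, with $U\ge|\mathrm{Im}\,\alpha|$.

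Now $\lambda-U$ is subharmonic on $\mathbb C\setminus E$ and at most $B$. Its upper limits on $E$ are at most zero, because $\lambda$ vanishes there. The set $E$ has positive length and so is nonpolar. Therefore $\lambda\le U$, and in particular

$$\mu\le\frac{\ell}{2\cosh\phi}\quad\text{on }\mathcal L.\tag{S4}$$

To integrate this, consider $V=-\mathrm{Im}\tanh(\Phi/2)$, which is harmonic in the upper half-plane with $0<V\le1$. Its boundary values are $1/\cosh\phi$ on $\mathcal L$ and zero almost everywhere on $E$. By its Poisson representation,

$$\int_{\mathcal L}\frac{d\alpha}{\cosh\phi}=\lim_{\eta\to\infty}\pi\eta V(i\eta)=\frac{\pi\ell}4 .$$

Hence $\int\mu\le\pi\ell^2/8$. Together with Sec. S1, this gives $\ell\ge2\sqrt P$.

### B. Equality

If $\ell=2\sqrt P$, then Eq. (S4) is an equality throughout $\mathcal L$, by continuity. On a component $(x_1,x_2)$ of $\mathcal L$ the signal tends to zero at both ends, so $|\phi|\to\infty$ there.

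The part of $\mathcal L$ to the right of $x_2$ contributes negatively to $\phi$. The part to the left of $x_1$ contributes at most as much as the interval $(x_1-\ell,x_1)$. Therefore

$$\phi(x)\le\frac12\ln\frac{x-x_1+\ell}{x_2-x},$$

which forces $\phi\to-\infty$ at $x_1$. Symmetrically, $\phi\to+\infty$ at $x_2$. At a zero of $\phi$ we have $\mu=\ell/2=\sqrt P$.

At that dial, equality in Eq. (4) requires $|h|$ to be constant and the periodic state to be $z=h/|h|$. Equation (1) then gives $\dot h=-i\alpha h$, so only one gain is nonzero. The converse is Adler's semicircle.

## S3. The area of the closed form

The function $\mu_0$ is the boundary curve in Biane's theory of free convolution with a semicircle [16]. Its area follows from the usual area theorem, which we spell out.

Let $g(\zeta)=\sum_jP_j/(\zeta-j\varepsilon)$, and let $\mathcal U$ be the region above the graph $\zeta=\alpha+i\mu_0(\alpha)$. The graph is continuous and semialgebraic, passes above every pole, and coincides with the real axis far away. By Eq. (2), $\mathrm{Im}\,g=-\mu_0$ on it. Close the graph with a large semicircle and use $g\sim P/\zeta$. The imaginary part of Cauchy's theorem and Green's formula give, respectively,

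$$\int\mathrm{Re}\,g\,d\mu_0-\int\mu_0\,d\alpha=-\pi P,\qquad\iint_{\mathcal U}|g'|^2=-\int\mathrm{Re}\,g\,d\mu_0 .$$

Hence

$$\int\mu_0\,d\alpha=\pi P-\iint_{\mathcal U}|g'|^2<\pi P .$$

With Sec. S1, this proves the inequality in the Corollary.

For sharpness, take $N$ copies of one token, each of power $p$. The true area is $\pi Np/2$. If $\alpha$ lies at least a distance $L$ inside $[0,(N-1)\varepsilon]$, comparison with an integral gives

$$\sum_j\frac p{\nu^2+\Delta_j^2}\ge\frac{2p}{\varepsilon\nu}\arctan\frac L\nu-\frac{2p}{\nu^2}.$$

Fix $0<\delta<1$ and put $\nu=(1-\delta)\pi p/\varepsilon$. The right side exceeds one if we take first $p/\varepsilon^2$ and then $L$ large enough. Thus $\mu_0\ge\nu$ on an interval of length $(N-1)\varepsilon-2L$. As $N\to\infty$, the closed-form area is at least $(1-\delta-o(1))\pi Np$. Since $\delta$ is arbitrary, the ratio of the areas comes arbitrarily close to $1/2$.

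## S4. The ceiling of the sum rule

In the frame of the dial, Eq. (1) reads $\dot z=f-rz$, with $f=e^{i\alpha\tau}h$ and $r=\langle f,z\rangle$. Both $|f|$ and $|\dot z|$ are at most $b=\sqrt{NP}$. Let $\delta(\alpha)=\min_j|\Delta_j|$ and $R=2N^2b$.

### A. Dials far from the tokens

Suppose $\delta\ge R$. The primitive $X=\sum_ja_je^{i\Delta_j\tau}/(i\Delta_j)$ of $f$ satisfies $|X|\le b/\delta\le\frac12$. For $q=\langle X,z\rangle$ we have $\dot q=r(1-q)+\langle X,f\rangle$, so

$$r=-\frac d{d\tau}\Big[\ln(1-q)+\tfrac12|X|^2\Big]-\frac{q\,\langle X,f\rangle}{1-q}.$$

Averaging gives $\mu\le2b^3/\delta^2$. These dials contribute at most $4Nb^3/R=2P$ to the area.

### B. Dials near the tokens

The remaining set $\Omega$ has length at most $2NR=LP$, where $L=4N^{7/2}P^{-1/2}$. Cut time into blocks of length $L$, and bisect each block $n=1+\lceil8\log_2N\rceil$ times. The following argument is in the spirit of Young's integral and of Christ and Kiselev's decomposition [17].

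For an interval $I$ of this tree, let $I^-$ and $I^+$ be its halves, let $X_I=\int_If$, and let $z_I$ be the increment of $z$ over $I$. Define

$$S_I=b^2|I|^2\ \text{ on the leaves},\qquad S_I=S_{I^-}+S_{I^+}+|z_{I^-}||X_{I^+}|\ \text{ otherwise}.$$

Both $z_I$ and $\int_Ir$ have the form $\int_IW(z)f\,d\tau$. Here $W(z)$ is a real linear map of norm at most one, with Lipschitz constant at most two in $z$. Freezing $W$ at the left end of $I$ makes an error of at most $2S_I$. This is immediate on the leaves and follows by induction on the other intervals. Hence

$$\Big|\int_Ir\Big|\le|X_I|+2S_I,\qquad|z_I|\le\min(2,\,|X_I|+2S_I).$$

The second bound gives $|z_I|\le|X_I|+2\min(1,S_I)$, and so $|z_I|^2\le2|X_I|^2+8S_I$.

Fix a block and let $S$ be its value of $S_I$. Let $Q_k$ be the sum of $|X_I|^2$ over its $k$th generation, and let $Q=\sum_{k=1}^nQ_k$. The $S_I$ of one generation add up to at most $S$. By Cauchy–Schwarz,

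$$S\le2^{-n}b^2L^2+\sum_{k=1}^n\sqrt{Q_k(2Q_k+8S)}\le2^{-n}b^2L^2+\sqrt2\,Q+\sqrt{8nQS}.$$

Since $\sqrt{8nQS}\le S/2+4nQ$, we obtain $S\le2^{1-n}b^2L^2+11nQ$. On every block $I$, and for every state of the receiver,

$$\Big|\int_Ir\Big|\le|X_I|+22nQ+2^{2-n}b^2L^2 .$$

Plancherel's theorem gives $\int_{\mathbb R}|X_J|^2d\alpha=2\pi\int_J|h|^2$ for every interval $J$. We average over consecutive blocks and integrate over $\Omega$, using Fatou's lemma and, for the first term, Cauchy–Schwarz. Since $b^2L^2=16N^8$,

$$\int_\Omega\mu\,d\alpha\le\big(\sqrt{2\pi}+44\pi n^2+2^{6-n}N^8\big)P .$$

The last term in the bracket is at most $32$. This completes the proof of Theorem 1.

## S5. Palindromes

We restore $K$ and work in the frame of the dial, with $f=\sum_ja_je^{i\Delta_j\tau}$.

### A. The two exceptional cases

In case 1 the detunings are odd multiples of $\varepsilon/2$, and $f$ is a sum of their cosines. Hence $f(\tau+T)=f(T-\tau)=-f(\tau)$. By uniqueness, every solution of the linear system is symmetric about the middle of each period. The propagator over a period is the identity in this frame, so $\mu=0$.

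In case 2, $f$ is $a_0$ times a real periodic function of mean one. The generators are multiples of a single boost, so $\mu=KG_0$.

### B. Cusps and folds

Use the arclength $d\sigma=|f|\,d\tau$ and the unit tangent $e=f/|f|$. The receiver obeys

$$\frac{dz}{d\sigma}=K\big(e-\langle e,z\rangle z\big),$$

and $r\,d\tau=\langle e,z\rangle\,d\sigma$. The tangent is absolutely continuous except at zeros of $f$ of odd order, where it changes sign. We call these points *cusps*. They cut time into pieces, of which there are finitely many up to rotation, because $f(\tau+T)=e^{i\alpha T}f(\tau)$.

At a cusp of order $k$, choose an analytic time coordinate $w$ in which the arclength distance to the cusp is $x=w^{k+1}$. Then $f\,d\tau=(k+1)w^k\,\mathsf n(w)\,dw$, with $\mathsf n$ an analytic unit vector. We call the cusp a *fold* if $\mathsf n$ is even.

**Lemma.** *If no cusp is a fold, then $\mu/K\to\overline{|h|}$ as $K\to\infty$.*

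*Proof.* Within a piece, the angle $\theta$ between $z$ and $e$ satisfies $\theta'\le-K\sin\theta+|e'|$. Suppose $\theta(\sigma_0)\le1$. For large $K$, Gronwall's inequality and the local integrability of $e'$ give

$$\theta(\sigma)\le\theta(\sigma_0)\,e^{-2K(\sigma-\sigma_0)/\pi}+o(1),\tag{S5}$$

uniformly over the rest of the piece. If there are no cusps, this proves the lemma.

Otherwise, suppose that $\theta\le1$ at the middle of one piece. On the next piece, let $\tilde z$ be the solution that equals $-e$ at the far end. Applying Eq. (S5) backwards gives $\tilde z=-e+o(1)$ on that whole piece. We first show that $z$ and $\tilde z$ are not too close at the cusp between the pieces.

Regard $z$ before the cusp and $\tilde z$ after it as functions of the distance $x$. As $x$ decreases, they obey the same equation with tangents $e_1=-\mathsf n(-w)$ and $e_2=-\mathsf n(w)$ respectively, where $w\ge0$. Since the cusp is not a fold,

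$$e_1-e_2=\xi x^\beta+o(x^\beta),\qquad\xi\neq0,\quad\beta>0 .$$

The difference $d=z-\tilde z$ satisfies

$$-\frac1K\frac{dd}{dx}=e_1-e_2-\langle e_1,z\rangle d-\big[\langle e_1-e_2,z\rangle+\langle e_2,d\rangle\big]\tilde z .$$

Fix a small $\kappa>0$. For small $x_0$ and large $K$, the vectors $e_1,e_2,z,\tilde z$ all lie within $\kappa$ of $e_1(0)$ on $[0,x_0]$. Also $e_1-e_2\perp e_1+e_2$ and $d\perp z+\tilde z$. The right side is therefore

$$\xi x^\beta-d+O(\kappa)\,(x^\beta+|d|).$$

Gronwall's inequality gives $|d(x)|\le2e^{-K(x_0-x)/2}+C'(x^\beta+K^{-\beta})$, with $C'$ independent of $\kappa$. Inserting this in Duhamel's formula,

$$d(0)=K^{-\beta}\big[\Gamma(\beta+1)\,\xi+O(\kappa)+o(1)\big].$$

Choosing $\kappa$ small, we find $|z-\tilde z|\ge cK^{-\beta}$ at the cusp, with $c>0$.

On the next piece, of length $\Lambda$, direct differentiation gives

$$\frac d{d\sigma}\ln|z-\tilde z|^2=-K\langle e,z+\tilde z\rangle .$$

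We integrate, using the lower bound at the start and $|z-\tilde z|\le2$ at the end:

$$\int\langle e,z\rangle\,d\sigma\ge\Lambda-o(1)-O(K^{-1}\ln K).$$

For large $K$, then, $\theta\le\frac12$ somewhere in the first half of this piece. By Eq. (S5), $\theta\le1$ at its middle, and the induction continues with uniform constants. Summing over pieces gives $\bar r\ge\overline{|h|}-o(1)$. Equation (4) supplies the opposite bound. ∎

### C. Contexts with a fold

It remains to show that a fold occurs only in cases 1 and 2. Set $\varepsilon=1$.

At a fold, $w\mapsto-w$ defines a local analytic involution $\tau\mapsto\tau^*$. It has derivative $-1$ at its fixed point and preserves $f\,d\tau$. For each distinct vector among the $a_j$, let $\mathcal A$ be the set of ages at which it occurs, and put $f_{\mathcal A}=\sum_{j\in\mathcal A}e^{i\Delta_j\tau}$. By linear independence, the involution preserves every $f_{\mathcal A}\,d\tau$.

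*The dial.* The sum of the $f_{\mathcal A}$ is $e^{i(\alpha-\alpha_c)\tau}\mathcal D(\tau)$, where $\mathcal D=\sin(N\tau/2)/\sin(\tau/2)$ is real. Invariance makes $e^{i(\alpha-\alpha_c)(\tau^*-\tau)}$ real near the fold. Since $\tau^*-\tau$ is not constant, $\alpha=\alpha_c$.

*Odd $N$.* The detunings are now integers. Suppose that some $\mathcal A$ omits the central age. A primitive of $f_{\mathcal A}$ is then a nonconstant Laurent polynomial in $e^{i\tau}$. It takes the same value at $\tau$ and $\tau^*$, so $e^{i\tau^*}$ is algebraic in $e^{i\tau}$.

A primitive of $\mathcal D$ is $\tau$ plus a Laurent polynomial, and its invariance makes $\tau^*-\tau$ algebraic too. But an algebraic function whose exponential is algebraic must be constant, since the differential of the function has no residues, while the logarithmic differential of a nonconstant algebraic function does. This contradiction leaves a single set $\mathcal A$, which is case 2.

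*Even $N$.* Suppose that the context is not a palindrome. Then $\mathrm{Im}\,f_{\mathcal A}\not\equiv0$ for some $\mathcal A$. Let $F$ and $H$ be the primitives of $\mathcal D$ and $\mathrm{Im}\,f_{\mathcal A}$ that have mean zero. They are nonzero Laurent polynomials in $\zeta=e^{i\tau/2}$, and both are invariant under the involution. They transform as

$$\zeta\mapsto1/\zeta:\ (F,H)\mapsto(-F,H),\qquad\zeta\mapsto-\zeta:\ (F,H)\mapsto(-F,-H).\tag{S6}$$

Lüroth's theorem states that every field between $\mathbb C$ and $\mathbb C(\zeta)$ is generated by one rational function. So $\mathbb C(F,H)=\mathbb C(g)$ for some $g$, unique up to Möbius transformations. This $g$ is also invariant under the involution, so it is not locally injective at the fold.

The poles $\{0,\infty\}$ of $F$ form a union of fibres of $g$. If they were two fibres, we could take $g$ to be a power of $\zeta$, which is locally injective on the unit circle. They therefore form one fibre, and we may take $g$ to be a Laurent polynomial with poles at both points and zero constant term.

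Each map in Eq. (S6) preserves the field, so it sends $g$ to a Möbius transform of $g$. It preserves the poles and the constant term and is an involution, so this transform is $\pm g$. It changes the sign of $F$, so the transform is $-g$. The composition of the two maps then fixes $g$, and hence $H$. But by Eq. (S6) it sends $H$ to $-H$, a contradiction. The context is a palindrome, which is case 1.

Outside cases 1 and 2 there is no fold, and the Lemma proves case 3. ∎

## References

[1] L. Arola-Fernández, A. Khadraoui and A. Arenas, *Everything in its right place: attention is a radio head*, arXiv:2611.13146.

[2] M. A. Lohe, J. Phys. A **42**, 395101 (2009).

[3] R. Adler, Proc. IRE **34**, 351 (1946).

[4] E. Korotyaev and P. Kargaev, *Estimates for periodic Zakharov-Shabat operators*, arXiv:0803.2200, and references therein.

[5] E. Korotyaev, *Spectral estimates for matrix-valued periodic Dirac operators*, arXiv:math/0612285.

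[6] M. Alexis, L. Becker, D. Oliveira e Silva and C. Thiele, *An SU(2n)-valued nonlinear Fourier transform*, arXiv:2601.03987.

[7] T. Harada, H.-A. Tanaka, M. J. Hankins and I. Z. Kiss, Phys. Rev. Lett. **105**, 088301 (2010).

[8] M. Lipton, R. Mirollo and S. H. Strogatz, *The Kuramoto model on a sphere*, arXiv:1907.07150.

[9] G. Bor, M. Levi, R. Perline and S. Tabachnikov, *Tire tracks and integrable curve evolution*, Int. Math. Res. Not. (2020).

[10] M. R. Herman, Comment. Math. Helv. **58**, 453 (1983).

[11] V. S. Gerdjikov, Inverse Problems **2**, 51 (1986).

[12] B. Hambly and T. Lyons, Ann. Math. **171**, 109 (2010).

[13] A. Schell, *The path signature as a vector measure*, arXiv:2612.48865.

[14] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).

[15] Ch. Pommerenke, Arch. Math. **11**, 270 (1960).

[16] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).

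[17] L. C. Young, Acta Math. **67**, 251 (1936); M. Christ and A. Kiselev, J. Funct. Anal. **179**, 409 (2001).
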